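# Acyclicity Can Replace Verification for Target-Averaged Safe-Pair Prediction under Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether prediction intervals for causally unaffected intervention–outcome pairs can be calibrated when nobody knows which calibration pairs are unaffected. Existing guarantees rely on bounded graph errors, detectable effects, or verified labels. We show that, on average over targets, none of these is needed.

We assume that $p$ uniformly chosen genes are perturbed in independent experiments, that each target has one null score law under all interventions that do not reach it, and that the unknown graph is acyclic. Affected scores may have any laws, and scores within an experiment may be arbitrarily dependent. From one score per pair, our procedure selects a calibration pool and certifies its error. Its target-averaged coverage is at least $1-\alpha$ in finite samples. With high probability, it estimates the null laws with average Kolmogorov error $O((h\log^3p/p)^{1/4})$, where $h$ is the unknown depth of the graph. In the worst case, no procedure is consistent when $h$ is proportional to $p$.

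If all genes are perturbed and the unaffected scores are continuous and mutually independent, the minimax average coverage error against an adversary who sees those scores has exact order $\sqrt{h/p}$. Both procedures use exhaustive search.

## 1 Introduction

A perturbation screen records how many genes respond to each of many knockdowns. When a knockdown should not reach a gene, an interval for that gene's normal variation serves as an alarm for off-target activity or a missing pathway. The natural calibration data are the other knockdowns that do not reach the gene. Choosing them appears to require the very network that the screen is meant to reveal.

Call a pair $(a,i)$ *safe* if target $i$ is not downstream of intervention $a$. Asiaee et al. (2026) bound the coverage lost when unsafe pairs enter the calibration pool. Anonymous (2026) introduce Certified Graph-Local Conformal Prediction (CGLCP), which verifies a random part of each pool and raises the conformal rank accordingly. CGLCP needs an oracle that returns exact causal labels, and its authors note that their assay is not such an oracle. Its pool also keeps the unsafe scores, so even full verification need not recover the interval based on safe scores alone.

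Both works treat one target at a time, and in that setting outside information is necessary. One column of the score table is a mixture of safe and unsafe scores, and nothing in the column identifies the safe component.

The full table contains more information, because the same genes index its rows and columns. In an acyclic graph, every set of genes has a member that no other member affects. For that member, the set is a clean calibration pool, apart from its own knockdown. Hence a proposed collection of null laws is refuted by any large set of genes whose experiments contradict it *at every member of the set*. We need not know which member is the clean one. We show that such witness sets can be found against every substantially wrong proposal, unless the graph contains a very long chain.

Our contributions are:

1. **Calibration without labels (Theorem 2, the main result).** Suppose experiments are independent, safe-score laws are invariant, and the perturbed genes are chosen uniformly. We obtain finite-sample target-averaged coverage on every acyclic graph, together with a computable error certificate. The certificate vanishes whenever the depth satisfies $h=o(p/\log^3p)$, whatever the amount of contamination. Feedback loops of known bounded size are also allowed.
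2. **A sharp rate (Theorem 1).** Suppose all genes of an acyclic graph are perturbed, safe scores are continuous and mutually independent, and unsafe scores are fully adversarial. The minimax average coverage error then has order $\sqrt{h/p}$. At bounded depth, this is the rate available with no contamination.
3. **Limits and computation.** Averaging over targets, sublinear depth and sublinear feedback are each necessary (Section 3.3 and Proposition 1). If every gene of an acyclic graph is perturbed twice and a depth bound is known, a near-linear-time procedure attains a slower polynomial rate (Proposition 2).

## 2 Related Work

**Safe-Pair Prediction and Verification.** The closest works are Asiaee et al. (2026) and Anonymous (2026), from which we take the problem. The former needs a contamination bound, or recovers descendants under faithfulness and detectability conditions. The latter obtains the bound from exact verification, and we reuse its division of the error budget between a certificate and an interval. Bashari et al. (2025) and Yu et al. (2026) spend verification queries in other conformal problems. We use no queries, but our guarantee is averaged over targets, whereas that of CGLCP holds for each query.

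**Robust Calibration and Empirical Nulls.** Unstructured contamination leaves a bias that more data cannot remove (Huber, 1964). Zhang et al. (2026) show that the corresponding correction of the conformal level is asymptotically sharp. Efron (2004) estimates a null law from mixed data using its shape and the rarity of effects. Acharya et al. (2022) estimate the parameter of a random graph with corrupted vertices, an earlier case in which shared row and column indices reduce the effect of corruption. Here each column has its own nonparametric law, and the corrupted entries form an unknown partial order.

**Causal Order and Hypothesis Selection.** Chevalley et al. (2024) and Mazaheri et al. (2026) recover causal structure from detectable changes in interventional distributions. With one score per pair, individual effects need not be detectable, and we do not recover the graph. Our proof borrows pairwise comparison of candidates from Yatracos (1985), and the description of candidates by small subsamples from Ashtiani et al. (2020). Those comparisons are refereed by a sample from the target law, or from a law near it. Our main step constructs a referee when no such sample is known.

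## 3 Problem Setup

### 3.1 The latent graph and the score table

Let $\mathcal I$ be a finite set of genes in a latent directed graph, which may also contain hidden nodes. Write $a\preceq i$ if $a=i$ or a directed path leads from $a$ to $i$. The pair $(a,i)$ is safe when $a\not\preceq i$.

Genes that reach one another form a *feedback class*. Let $c$ be a known upper bound on the class sizes, so that $c=1$ for an acyclic graph. The *depth* $h$ is the largest length of a chain $i_1\preceq\cdots\preceq i_h$ of genes from distinct classes.

A *source* of a set $S$ is a gene $i\in S$ such that every $a\in S$ with $a\preceq i$ lies in the class of $i$. We use three elementary facts:

- Every nonempty set has a source.
- At most $c$ members of a set are unsafe for any one of its sources.
- Deleting all sources of a nonempty set lowers its depth (Mirsky, 1971).

An experiment on gene $a$ produces a row of real scores $R^{(a)}=(R_i^{(a)})_{i\in\mathcal I}$. An example is $R_i^{(a)}=|Y_i^{(a)}-\widehat f_i(a)|$ for a frozen predictor. We observe one row for each gene in a set $\mathcal A\subseteq\mathcal I$ of size $p\ge2$. As in the earlier works, no separate sample from the null laws is supplied.

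**Assumption 1 (Independent experiments and invariant safe scores).** *The rows are independent. For each target $i$ there is a distribution function $F_i$ such that $R_i^{(a)}\sim F_i$ whenever $(a,i)$ is safe. The score $R_i^\star$ of a new safe test experiment has law $F_i$ and is independent of the calibration.*

**Assumption 2 (Uniform design).** *The set $\mathcal A$ is a uniformly random $p$-subset of $\mathcal I$, independent of the rows. This includes $\mathcal A=\mathcal I$.*

**Remark 1 (Scope).** Assumption 1 restricts neither the unsafe laws nor the dependence within a row. When the score is a fixed function of the target's outcome, it holds for independent single-gene experiments in every acyclic structural causal model, with hard or soft interventions and hidden confounders. It is stronger than the local exchangeability assumed by CGLCP, since it requires independence and a common law across all safe interventions.

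### 3.2 Measuring calibration error

Let $d$ be the Kolmogorov distance. For a set $S$ of experiments, let $\widehat F_{S,i}$ be the empirical distribution function of $(R_i^{(a)})_{a\in S}$, and write $\widehat F_S=(\widehat F_{S,i})_{i\in\mathcal I}$. For vectors of laws $G,G'$ and thresholds $q=(q_i)$, define

$$D_W(G,G')=\frac1{|W|}\sum_{i\in W}d(G_i,G_i'),\qquad \mathrm{Err}_\alpha(q)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}|F_i(q_i)-(1-\alpha)|.$$

Here $F_i(q_i)$ is the coverage of $\widehat f_i(a^\star)\pm q_i$ given the calibration data. The error counts overcoverage as well as undercoverage, so infinite intervals do not make it vanish.

If $q_i$ is the lower $\ell$-quantile of $G_i$, then $G_i(q_i-)\le\ell\le G_i(q_i)$. Therefore

$$F_i(q_i)\ge\ell-d(G_i,F_i),\quad\text{and}\quad |F_i(q_i)-\ell|\le d(G_i,F_i)\ \text{ if $F_i$ is continuous.}\tag{1}$$

Throughout, $C$ denotes a universal constant and $\kappa_\alpha>0$ a constant depending only on $\alpha\in(0,1)$. Both may change from line to line.

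### 3.3 Why one target cannot be calibrated alone

Take $\mathcal A=\mathcal I$ and a test intervention outside $\mathcal I$.

First, *the guarantee must be averaged*. A table generated by the empty graph is also compatible with the graph in which every other gene points to $i$. In the second graph, $F_i$ is unrestricted. Letting its mass escape to infinity shows that a rule valid for this fixed target must return $q_i=\infty$ with probability at least $1-\alpha$, even when the graph is empty.

Second, *the columns must be used together*. Assign genes to an upstream or a downstream layer by fair coins, and include all edges from the first layer to the second. Fix two continuous laws $P,Q$ supported on disjoint intervals. A downstream column is, off the diagonal, a sample from $(P+Q)/2$, whether its safe and unsafe laws are $(P,Q)$ or $(Q,P)$. A rule that computes $q_i$ from column $i$ alone thus has worst-case expected error at least $\kappa_\alpha$, already at depth two.

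## 4 Sharp Effect of Causal Depth

We first determine the cost of an unknown graph when the safe scores are mutually independent. In this model the unsafe scores may be chosen after the safe scores have been seen.

**Theorem 1 (Minimax rate under acyclic contamination).** *Let $\mathcal A=\mathcal I$, and let the graph be acyclic with depth at most $h\le p$. In place of Assumption 1, suppose that the safe scores $R_i^{(a)}\sim F_i$ are mutually independent and that the unsafe scores are arbitrary random variables.*

*(i) There is an estimator $\widehat F$, using only the table, such that $D_{\mathcal I}(\widehat F,F)\le C\sqrt{h/p}$ with probability at least $1-1/p$.*

*(ii) With the supremum over all such models with continuous $F_i$, and the infimum over all threshold rules,*

$$\kappa_\alpha\sqrt{h/p}\ \le\ \inf_{\widehat q}\,\sup\ \mathbb E\,\mathrm{Err}_\alpha(\widehat q)\ \le\ C\sqrt{h/p}.$$

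The contamination fraction does not appear in the rate. The hardest graphs have $h$ equal layers, which an adversary can make indistinguishable from the same layers in reverse order. Only the roughly $p/h$ experiments in a target's own layer are safe under both readings.

Long chains and large feedback classes remain obstacles without an adaptive adversary.

**Proposition 1 (Depth and feedback must be sublinear).** *Let $\mathcal A=\mathcal I$, $2\le h\le p$ and $1\le c\le p$. For every threshold rule, some model satisfying Assumption 1, with continuous $F_i$, depth at most $h$ and classes of size at most $c$, has $\mathbb E\,\mathrm{Err}_\alpha(\widehat q)\ge\kappa_\alpha(h+c)/p$.*

## 5 Source-Test Calibration

We now return to Assumption 1. Dependence within rows creates a new difficulty. A factor shared by all targets can shift entire rows, and a search over orderings can mistake those rows for upstream regulators. We therefore construct each witness set without reading its own rows.

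### 5.1 Challenging a candidate pool

Fix $0<\rho<\alpha$ and put $\lambda=\log(16p/\rho)$. For each $r\in\{1,\dots,p\}$, the candidate pools are the $r$-subsets of $\mathcal A$. Define

$$\varepsilon_r=\sqrt{\lambda/r}+2c/r.$$

The *scales* are the numbers $s=2^j\varepsilon_r<1/9$ with integer $j\ge0$. At scale $s$, put $k=\lceil30r\lambda/s^2\rceil$.

In the *challenge* $(J,J',s)$, pool $J$ tries to eliminate pool $J'$. Their disagreement set is

$$W=\{i\in\mathcal A\setminus(J\cup J'):\ d(\widehat F_{J,i},\widehat F_{J',i})>9s\}.$$

For each $i\in W$, use the rows in $J\cup J'$ to choose a point $t_i$ where the two distribution functions differ by more than $9s$. For $a,i\in W$, set

$$X_{a,i}=\mathbf 1\{R_i^{(a)}\le t_i\}-\widehat F_{J,i}(t_i).$$

To *read* gene $a$ means to inspect its row $(X_{a,i})_{i\in W}$.

The search below may return a set $S\subseteq W$ of at least $k$ unread genes. In that case, $J'$ is **eliminated** if

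$$d(\widehat F_{S,i},\widehat F_{J',i})>2s\qquad\text{for every }i\in S.\tag{2}$$

Since $S$ has a source, an accurate pool is unlikely to be eliminated.

### 5.2 Finding a witness set

The challenger seeks a set whose experiments agree with $J$ at all of its members. It removes genes that appear to be affected, and tracks the remaining effects by occasional sampling.

**Subroutine Sift$(S)$.** Let $N\ge2k$ be the initial size of $S$, and let $\nu=k/N$.

1. Read each gene of $S$ independently with probability $\nu$, and delete the genes read from $S$. For all $i\in W$, set $T_i=\frac{1-\nu}{\nu}\sum_aX_{a,i}$, summing over the genes just read.
2. While $|S|\ge N/2$ and some $a\in S$ has $|T_a|>2sN$, *flag* the first such $a$ and delete it from $S$. With probability $\nu$, also read $a$ and subtract $X_{a,i}/\nu$ from every $T_i$.
3. Declare success if $|S|\ge N/2$.

**Search.** Start with $U=W$. While $|U|\ge2k$, perform the following *phase*.

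1. Set $S=U$.
2. While $|S|\ge2k$, apply Sift to $S$ and delete the genes it reads from $U$. If Sift succeeds, stop the search and return $S$.
3. Delete the remaining members of $S$ from $U$.

Return nothing if $|U|$ falls below $2k$.

Flagged genes that were not read stay in $U$. For an accurate challenger, sources are not flagged, with high probability. An unsuccessful phase then removes all sources of $U$ while consuming few genes, and this can happen at most $h$ times.

### 5.3 From surviving pools to a certificate and an interval

Run all challenges for all $r$, each with its own record of which rows were read. Let $\mathcal J_r$ be the set of $r$-pools that no challenge eliminates. Choose any $J_r\in\mathcal J_r$ and define

$$\Delta_r=\max_{J\in\mathcal J_r}D_{\mathcal A}(\widehat F_{J_r},\widehat F_J)+\varepsilon_r+\frac{3r}p+\sqrt{\frac{6r\lambda}p}.\tag{3}$$

Set $\Delta_r=\infty$ if $\mathcal J_r$ is empty, which never happens for $r=p$. Let $\widehat r$ minimize $\Delta_r$, and put $\widehat J=J_{\widehat r}$ and $\overline\Delta=\min(1,\Delta_{\widehat r})$.

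With $\beta=(\alpha-\rho)/(1-\rho)$, let $\widehat q_i$ be the order statistic of $(R_i^{(a)})_{a\in\widehat J}$ with rank

$$\big\lceil\widehat r\,(1-\beta+\overline\Delta)\big\rceil,$$

or $+\infty$ if this rank exceeds $\widehat r$. For absolute residuals, the interval is $\widehat f_i(a^\star)\pm\widehat q_i$. The procedure uses $c$ but not $h$.

**Theorem 2 (Certified calibration without verification).** *Suppose Assumptions 1 and 2 hold and all feedback classes have size at most $c$. Then*

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb P\{R_i^\star\le\widehat q_i\}\ge1-\alpha.\tag{4}$$

*Moreover, with probability at least $1-\rho$,*

$$D_{\mathcal I}(\widehat F_{\widehat J},F)\ \le\ \overline\Delta\ \le\ C\left[\Big(\frac{h\lambda^3}{p}\Big)^{1/4}+\Big(\frac{ch\lambda^2}{p}\Big)^{1/3}\right].\tag{5}$$

*On the same event, $\mathrm{Err}_\beta(\widehat q)\le2\overline\Delta$ if the $F_i$ are continuous. All thresholds are finite whenever $\overline\Delta\le\beta$.*

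### 5.4 Quantifying the remaining error

Take an acyclic graph, continuous null laws and $\rho=1/p<\alpha$. Since $\alpha-\beta\le\rho$, Theorem 2 gives

$$\mathbb E\,\mathrm{Err}_\alpha(\widehat q)\le C\,(h\log^3p/p)^{1/4}.$$

Oracle calibration is therefore attained on average when $h=o(p/\log^3p)$. By Proposition 1, this range of depths is optimal up to the logarithmic factor. The bound does not depend on $|\mathcal I|$, and the average includes targets that were never perturbed.

The certificate also survives selection. On the event in (5), consider any collection containing at least a fraction $\gamma$ of the targets, even one chosen after inspecting the table. By (1), its average coverage is at least $1-\beta-\overline\Delta/\gamma$.

## 6 Discussion

Under our assumptions, a perturbation table contains enough information to calibrate its own negative controls for most targets. Verification remains necessary, absent other outside information, for a guarantee about one named target. The results also bear on design, because they depend on perturbing a representative set of the measured genes. A screen restricted to known regulators does not satisfy Assumption 2.

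The results establish what is statistically possible, and we report no experiments. The procedures in Theorems 1 and 2 use exhaustive search, and the constants in the certificate are too large for present screens. The procedure in Appendix B is fast, but it needs two replicates and a depth bound. Under arbitrary dependence within rows, the optimal rate at fixed depth remains open. It lies between $p^{-1/2}$, the rate for the empty graph, and $p^{-1/4}$ up to logarithms.

## A Proofs

### A.1 Standard inequalities

- **DKW (Massart, 1990).** The empirical distribution function of $n$ independent draws from $F$ satisfies $\mathbb P\{d(\widehat F,F)>u\}\le2e^{-2nu^2}$. Integrating gives $\mathbb E\exp\{n\,d(\widehat F,F)^2\}\le3$.
- **Hoeffding (1963).** Let $Z$ be a sum of $n$ variables, each in an interval of length one, that are independent or sampled without replacement. Then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{nt^2/8}$, and each tail of $Z-\mathbb EZ$ beyond $u$ has probability at most $e^{-2u^2/n}$.
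- **Freedman (1975).** Let $M$ be a martingale starting at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $v$. Then $\mathbb P\{\max|M|>u\}\le2\exp\{-u^2/(2v+2bu/3)\}$.

We also use the following consequence of DKW under Assumption 1. If $S$ is fixed and at most $c$ of its members are unsafe for $i$, then

$$\mathbb P\{d(\widehat F_{S,i},F_i)>u+c/|S|\}\le2e^{-2|S|u^2}.\tag{6}$$

Indeed, replacing the unsafe scores by fresh draws from $F_i$ changes $\widehat F_{S,i}$ by at most $c/|S|$.

### A.2 Proof of Theorem 1: upper bounds

We accept a vector of laws if some ordering of the genes makes it fit the data. We then show that the proposed ordering and the true graph share enough safe pairs to force agreement.

**The estimator.** For $U\subseteq\mathcal I$ of size $n$ and maps $x,y:U\to\mathbb Z$, define

$$B_i=\{a\in U:x_a>x_i,\ y_a<y_i\},\qquad Q_G(U,x,y)=\sum_{i\in U}|B_i|\,d(\widehat F_{B_i,i},G_i)^2,$$

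where empty sets contribute zero. Call $x$ and $y$ *close* if $\sum_i|x_i-y_i|\le17n$. Since $\sum_{z\in\mathbb Z^n}2^{-\|z\|_1}=3^n$, at most $(3\cdot2^{17})^n$ maps are close to a given one.

For an ordering $\sigma$ of $\mathcal I$, let $\tau(i)$ be the number of members of $U$ after $i$. Let $\mathcal T(\sigma)$ consist of all triples $(U,x,y)$ such that $y=\lfloor\tau/w\rfloor$ for some $w\in\{1,\dots,n\}$ and $x$ is close to $y$. Accept $G$ if, for some $\sigma$,

$$Q_G(U,x,y)\le\gamma_n:=C_0\,n\log(ep/n)\qquad\text{for all }(U,x,y)\in\mathcal T(\sigma).$$

The universal constant $C_0$ is fixed below. Let $\widehat F$ be any accepted vector, or an arbitrary vector if none is accepted. Acceptance depends only on values and left limits at the observed scores, so this choice can be made measurably.

**Two families of safe triples.** Call a triple *safe* if $(a,i)$ is safe whenever $a\in B_i$. Fix a topological ordering $\sigma^\circ$. Every triple in $\mathcal T(\sigma^\circ)$ is safe, because $y_a<y_i$ places $a$ after $i$.

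For the second family, divide $\mathcal I$ into at most $h$ layers by repeatedly removing all sources. For each $U$ with $n\ge40h$, split its layers in a fixed way into at most $2h$ *cells* in total, each of size at most $\lceil n/h\rceil$. List the cells in layer order. Call a bijection $\pi:U\to\{0,\dots,n-1\}$ *admissible* if it enumerates the cells one after another in this order.

Let $\mathcal T^\circ$ consist of the triples with $x=\lfloor\pi/w\rfloor$ and $y$ close to $x$, where $\pi$ is admissible and $w$ is an integer in $[n/(80h),n]$. These triples are safe, because $x_a>x_i$ implies that $a\ne i$ and that $a$ is in no earlier layer than $i$.

Each cell occupies a fixed interval of at most $2n/h\le160w$ positions. Given $U$ and $w$, there are thus at most $161^n$ possible maps $x$. It follows that $\mathcal T(\sigma^\circ)\cup\mathcal T^\circ$ contains at most $C_1^n$ triples for each $U$, for a universal $C_1$.

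For a safe triple, independence and DKW give $\mathbb Ee^{Q_F}\le3^n$. Take $C_0=3+\log(3C_1)$. The probability that $Q_F>\gamma_n$ for some triple in the two families is at most

$$\sum_{n=1}^p(ep/n)^n(3C_1)^ne^{-\gamma_n}\le\sum_{n=1}^p(ep/n)^{-2n}\le\frac1p.$$

Work outside this event. In particular, $F$ is accepted.

**A triple common to both explanations.** Let $G$ be accepted with ordering $\sigma$. Sort its errors $d(G_i,F_i)$ as $d_1\ge\cdots\ge d_p$. Fix $n\ge40h$, and let $U$ contain the $n$ targets with the largest errors. Let $\pi$ be the admissible bijection that follows $\sigma$ within each cell, and put

$$\Lambda=\sum_{i\in U}|\pi(i)-\tau(i)|.$$

The next counts are in the spirit of Diaconis and Graham (1977). Along a cell of size $m$, the map $\pi$ increases and $\tau$ decreases. For $j\le m/2$, the $j$th and $(m+1-j)$th members therefore contribute at least $2(m+1-2j)$ to $\Lambda$. The whole cell contributes at least $(m^2-1)/2$. By Cauchy–Schwarz,

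$$\Lambda\ge\frac{n^2}{4h}-h\ge\frac{n^2}{5h}.$$

Set $w=\lfloor\Lambda/(8n)\rfloor$. Since $\Lambda\ge8n$, we have $n\ge w\ge\Lambda/(16n)\ge n/(80h)$. The maps $x=\lfloor\pi/w\rfloor$ and $y=\lfloor\tau/w\rfloor$ satisfy $\sum_i|x_i-y_i|\le\Lambda/w+n\le17n$. Hence $(U,x,y)$ belongs to both $\mathcal T^\circ$ and $\mathcal T(\sigma)$.

Exactly $wy_i$ members of $U$ have $y_a<y_i$, and at most $w(x_i+1)$ have $x_a\le x_i$. Thus $|B_i|\ge[\tau(i)-\pi(i)]_+-2w$. Because $\pi$ and $\tau$ have the same sum,

$$\sum_{i\in U}|B_i|\ge\frac\Lambda2-2wn\ge\frac\Lambda4\ge\frac{n^2}{20h}.$$

The triangle inequality now gives $d_n^2\,n^2/(20h)\le2Q_G+2Q_F\le4\gamma_n$. Consequently,

$$\sum_{n=1}^pd_n\le40h+C\sum_{n=1}^p\sqrt{\frac{h\log(ep/n)}n}\le40h+C\sqrt{hp}\int_0^1\sqrt{\frac{\log(e/u)}u}\,du\le C\sqrt{hp}.$$

This proves (i). Taking $(1-\alpha)$-quantiles and using (1) proves the upper bound in (ii). ∎

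### A.3 Lower bounds

**Theorem 1(ii).** Divide the genes into $h$ ordered nonempty layers, each of size at most $2p/h$. Set the diagonal scores to zero. Generate the logarithms of the other scores as follows, independently for each target $i$. Write $m_i$ for the size of its layer.

1. Draw $\theta_i^+\sim N(0,1)$, and draw the $m_i-1$ entries from its own layer independently from $N(\theta_i^+,1)$.
2. Draw $\theta_i^-$ afresh from the posterior law of $\theta_i^+$ given those entries.
3. Draw entries from later layers independently from $N(\theta_i^+,1)$, and entries from earlier layers independently from $N(\theta_i^-,1)$.

Given $\theta^+$, this is an allowed model for the graph with all edges from earlier to later layers. Its null laws are log-normal with parameters $\theta_i^+$.

Step 2 makes the joint law of $\theta_i^-$ and the within-layer entries equal to that of $\theta_i^+$ and those entries. Given $\theta^-$, the same table is therefore an allowed model for the reversed graph, with parameters $\theta_i^-$.

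The worst-case risk of a rule is at least the average of its risks under these two descriptions. Let $\Phi$ be the standard normal distribution function. For every extended real $z$, one of $z-\theta_i^\pm$ is at distance at least $|\theta_i^+-\theta_i^-|/2$ from $\Phi^{-1}(1-\alpha)$. Hence

$$\sum_\pm|\Phi(z-\theta_i^\pm)-(1-\alpha)|\ge\kappa_\alpha\min(1,|\theta_i^+-\theta_i^-|).$$

The posterior variance is $1/m_i$, so $\theta_i^+-\theta_i^-\sim N(0,2/m_i)$. Each target thus has expected error at least $\kappa_\alpha m_i^{-1/2}$, averaged over the two descriptions. Since $m_i\le2p/h$, the bound follows. ∎

**Proposition 1.** Apply the construction above to $h-1$ genes, using singleton layers. Make all other genes mutually unrelated and upstream of these. Give their own columns independent standard log-normal scores, and let their rows be zero on the $h-1$ special columns.

Now $\theta^+$ and $\theta^-$ are independent, and all scores are independent given both. Both descriptions are thus mixtures of models satisfying Assumption 1, with depth $h$. The risk is at least $\kappa_\alpha(h-1)/p$.

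Separately, put $c$ genes in one feedback class downstream of all other genes, and set their columns to zero. The table says nothing about their null laws. Choosing between two continuous laws supported on disjoint intervals gives risk at least $\kappa_\alpha c/p$. The larger of the two bounds proves the claim. ∎

### A.4 Proof of Theorem 2

**Step 1: Properties of the search.** An unsuccessful Sift more than halves $S$, so a phase makes at most $\log_2p$ calls. Every unsuccessful phase deletes a gene from $U$: if it reads nothing, its final set has at least $k-1\ge1$ members. The search therefore ends after at most $p^2$ calls.

Within one challenge, condition on $\mathcal A$ and the rows in $J\cup J'$. Every decision of the search depends only on fresh coins and rows already read. Given its history, the unread rows in $W$ remain independent with their original laws. In particular, this holds for the rows of a returned set. We use no independence between different challenges.

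**Step 2: A good event.** Fix $r$, and write $\varepsilon=\varepsilon_r$ and $L=6r\lambda$. At every scale, $ks^2\ge5L$ and $k\ge r$.

Order $\mathcal A$ topologically, keeping each feedback class consecutive, and let $J^\circ$ be its last $r$ genes. For each $i\in\mathcal A\setminus J^\circ$, at most $c$ members of $J^\circ$ are unsafe. By (6), except with probability $2pe^{-2\lambda}\le\rho/(2p)$,

$$d(\widehat F_{J^\circ,i},F_i)\le\varepsilon-c/r\qquad\text{for all }i\in\mathcal A\setminus J^\circ.\tag{7}$$

We require five further properties.

*(a) If a challenge $(J,J^\circ,s)$ returns $S$, and $i$ is the first source of $S$, then $d(\widehat F_{S,i},F_i)\le s+c/r$.*

By Step 1 and (6), this fails with probability at most $2e^{-L}$ per challenge.

For (b)–(d), consider a challenge $(J^\circ,J',s)$. Let $\mu_{a,i}$ be the mean of $X_{a,i}$ given $\mathcal A$ and the rows in $J^\circ\cup J'$.

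*(b) In every call of Sift, from the end of its first step onward,*

$$\Big|T_i-\sum_{a\in S}\mu_{a,i}\Big|\le sN\qquad\text{for all }i\in W.$$

Process the genes one at a time, and let $\xi$ be the current Bernoulli$(\nu)$ coin. The displayed difference is a sum of at most $2N$ increments. In the first and second steps of Sift, these are respectively

$$\xi\,\frac{1-\nu}\nu X_{a,i}-(1-\xi)\mu_{a,i}\qquad\text{and}\qquad\mu_{a,i}-\frac\xi\nu X_{a,i}.$$

Row $a$ is unread beforehand. Each increment therefore has conditional mean zero, absolute value at most $2/\nu$, and conditional variance at most $1/\nu$. For one call and one $i$, Freedman's inequality bounds the failure probability by $2\exp\{-ks^2/(4+4s/3)\}\le2e^{-L}$.

*(c) Every call of Sift reads at most $4k$ genes.*

The number read is dominated by a binomial variable with mean $2k$. By Chernoff's bound, this fails with probability at most $e^{-2k/3}\le e^{-L}$ per call.

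*(d) If $S$ is returned, then $|\sum_{a\in S}(X_{a,i}-\mu_{a,i})|\le s|S|$ for all $i\in S$.*

By Step 1 and Hoeffding's inequality, this fails with probability at most $2pe^{-L}$.

*(e) Every $r$-subset $J$ of $\mathcal A$ satisfies*

$$D_{\mathcal I}(\widehat F_J,F)\le D_{\mathcal A}(\widehat F_J,F)+2r/p+\sqrt{L/p}.$$

This is trivial for $r=p$. Otherwise, condition on the rows of all genes in $\mathcal I$, and draw $\mathcal A$ as an ordered sample. Fix $r$ positions and condition on the set $J$ of genes occupying them. The other $p-r$ genes form a uniform sample from $\mathcal I\setminus J$.

Let $\bar d$ be the mean of $d(\widehat F_{J,i},F_i)$ over $\mathcal I\setminus J$. Except with probability $e^{-2L}$, Hoeffding's inequality gives

$$pD_{\mathcal A}(\widehat F_J,F)\ge(p-r)\bar d-\sqrt{pL}.$$

Since $D_{\mathcal I}(\widehat F_J,F)\le\bar d+r/p$, the claimed inequality follows. There are at most $p^r$ choices of positions.

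There are also at most $p^r$ pools and $p$ scales. The total failure probability of (a)–(e) is thus at most

$$p^{r+1}\{2+p^2(2p+1)+2p\}e^{-L}+p^re^{-2L}\le8p^{r+4}\Big(\frac\rho{16p}\Big)^{6r}\le\frac\rho{2p}.$$

With probability at least $1-\rho$, statements (7) and (a)–(e) hold for every $r$. Steps 3–5 take place on this event.

**Step 3: The pool $J^\circ$ survives.** Suppose a challenge against $J^\circ$ returns $S$. Its first source $i$ lies outside $J^\circ$. By (a) and (7),

$$d(\widehat F_{S,i},\widehat F_{J^\circ,i})\le s+\varepsilon\le2s.$$

Thus (2) fails, and $J^\circ\in\mathcal J_r$.

**Step 4: Every survivor is close to $J^\circ$.** Consider a challenge $(J^\circ,J',s)$. If it returns $S$, then every $i\in S$ has $|T_i|\le2sN$. By (b),

$$\Big|\sum_{a\in S}\mu_{a,i}\Big|\le3sN\le6s|S|.$$

By (d), $|\widehat F_{S,i}(t_i)-\widehat F_{J^\circ,i}(t_i)|\le7s$. The choice of $t_i$ then implies (2), so $J'$ is eliminated. Consequently, if $J'$ survives, the search returns nothing.

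Let $i$ be a source of $U$ at the start of a phase. By (7), all but at most $c$ members $a\in U$ satisfy

$$|\mu_{a,i}|=|F_i(t_i)-\widehat F_{J^\circ,i}(t_i)|\le\varepsilon-c/r.$$

In every call of Sift during this phase we have $N\ge r$, and therefore

$$\Big|\sum_{a\in S}\mu_{a,i}\Big|\le N(\varepsilon-c/r)+c\le sN.$$

By (b), $|T_i|\le2sN$, so $i$ is never flagged. It is either read or still in $S$ when the phase ends. In both cases it is deleted from $U$.

Each phase thus lowers the depth of $U$, and there are at most $h$ phases. By (c), each deletes at most $2k+4k\log_2p$ genes, and fewer than $2k$ remain at the end. For every survivor $J'$ and every scale,

$$|W|\le8hk\log_2p\le Chr\lambda^2/s^2.$$

For $9\varepsilon\le u<1$, there is a scale with $u/18<s\le u/9$. Hence at most $Chr\lambda^2/u^2$ genes in $\mathcal A\setminus(J^\circ\cup J')$ have $d(\widehat F_{J',i},\widehat F_{J^\circ,i})>u$. Integrating over $u$ gives

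$$D_{\mathcal A}(\widehat F_{J'},\widehat F_{J^\circ})\le\frac{2r}p+9\varepsilon+\int_0^\infty\min\Big(1,\frac{Chr\lambda^2}{pu^2}\Big)du\le9\varepsilon+C\lambda\sqrt{\frac{hr}p}.\tag{8}$$

**Step 5: Validity and size of the certificate.** By (7), $D_{\mathcal A}(\widehat F_{J^\circ},F)\le\varepsilon+r/p$. Since $J^\circ$ survives, the triangle inequality, (e) and (3) give

$$D_{\mathcal I}(\widehat F_{J_r},F)\le\Delta_r\qquad\text{for every }r.$$

This proves the first inequality in (5). Applying (8) to two survivors gives

$$\Delta_r\le C\Big(\sqrt{\frac\lambda r}+\frac cr+\lambda\sqrt{\frac{hr}p}\Big).$$

If the bracket in (5) is at least one, the second inequality follows from $\overline\Delta\le1$. Otherwise, put

$$r_1=\Big(\frac p{h\lambda}\Big)^{1/2},\qquad r_2=\Big(\frac{c^2p}{h\lambda^2}\Big)^{1/3},\qquad r=\lceil\max(r_1,r_2)\rceil.$$

In this case $1\le\max(r_1,r_2)\le p$. The first and third terms balance at $r_1$, with value $(h\lambda^3/p)^{1/4}$. The second and third balance at $r_2$, with value $(ch\lambda^2/p)^{1/3}$. This proves (5).

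**Step 6: Coverage.** Put $\ell=1-\beta+\overline\Delta$, and suppose the good event holds.

If $\ell\le1$, each $\widehat q_i$ is the finite lower $\ell$-quantile of $\widehat F_{\widehat J,i}$. By (1) and (5), the average of $F_i(\widehat q_i)$ is at least $1-\beta$. For continuous laws, they also give $\mathrm{Err}_\beta(\widehat q)\le2\overline\Delta$.

If $\ell>1$, all thresholds are infinite. Coverage is then one, and $\mathrm{Err}_\beta(\widehat q)=\beta<\overline\Delta$.

Finally, the test scores are independent of the calibration. The left side of (4) therefore equals the expected average of $F_i(\widehat q_i)$, which is at least $(1-\rho)(1-\beta)=1-\alpha$. ∎

## B A Fast Procedure with Two Replicates

Replicates reveal whether a column's law varies across experiments. This removes the need to enumerate candidate pools.

**Proposition 2 (Near-linear-time calibration).** *Suppose Assumption 1 holds, $\mathcal A=\mathcal I$, and the graph is acyclic with depth at most a known $h$. Suppose that two independent copies of every row are observed. An estimator computable in $O(p^2\log p)$ time satisfies*

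$$D_{\mathcal I}(\widehat F,F)\le C(h^3\lambda/p)^{1/5}$$

*with probability at least $1-\rho$.*

**Procedure.** We may assume $h^3\lambda<p$. Put $k=\lceil(p^4\lambda/h^2)^{1/5}\rceil$ and $\eta=3\sqrt{\lambda/k}$. Start with $S=\mathcal I$, and repeat the following round while $|S|>k$.

1. Draw a uniform $k$-subset $B$ of $S$.
2. For each $i\in S\setminus B$, compute $\widehat F_{B,i}$ from the first replicates. Let $\widehat H_{B,i}$ be the empirical distribution function of the maxima of the two replicates.
3. If $\sup_t|\widehat H_{B,i}(t)-\widehat F_{B,i}(t)^2|\le3\eta$, *retire* $i$ with the estimate $\widehat F_i=\widehat F_{B,i}$.
4. Delete $B$ and the retired genes from $S$.

Genes that never retire receive arbitrary estimates. Each row is used at most once, which gives the running time.

**Proof.** Let $F_{a,i}$ be the law of $R_i^{(a)}$. Given the past and the event $i\notin B$, the set $B$ is uniform in $S\setminus\{i\}$ and its rows are unread. The means of $\widehat F_{B,i}$ and $\widehat H_{B,i}$ are then the averages $\bar F_i$ of $F_{a,i}$ and $\bar H_i$ of $F_{a,i}^2$, taken over $a\in S\setminus\{i\}$.

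Apply Hoeffding's moment bound first to the scores and then to the sample. At a fixed point, a deviation above $u$ has probability at most $2e^{-ku^2}$. Take $u=\sqrt{3\lambda/k}$, and apply this bound to values and left limits at the $j/k$-quantiles of each mean function. By monotonicity, both empirical functions are uniformly within $u+1/k\le\eta$ of their means. This holds for all targets and rounds except with probability $8p^3e^{-3\lambda}\le\rho$.

On this event, the statistic in step 3 is within $3\eta$ of

$$v_i=\sup_t\{\bar H_i(t)-\bar F_i(t)^2\}=\sup_t\ \mathrm{Var}_{a\in S\setminus\{i\}}F_{a,i}(t).$$

A source has $v_i=0$, so it either belongs to $B$ or retires. There are thus at most $h$ rounds, and at most $(h+1)k$ genes never retire.

A retired gene has $v_i\le6\eta$. If $n_i\ge1$ members of $S$ are safe for it, then $n_i\,d(F_i,\bar F_i)^2\le6\eta p$. Its error is therefore at most $\eta+\sqrt{6\eta p/n_i}$.

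Suppose $g$ genes retire in one round, and order them topologically. The $j$th from the end has $n_i\ge j-1$, so their errors sum to at most $1+\eta g+2\sqrt{6\eta pg}$. Summing over rounds and applying Cauchy–Schwarz gives

$$D_{\mathcal I}(\widehat F,F)\le\frac{(h+1)k+h}p+\eta+2\sqrt{6\eta h}\le C\Big(\frac{h^3\lambda}p\Big)^{1/5}.\qquad∎$$
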